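# COPY OR LEARN: THE EXACT SAMPLE COST OF NOVEL WINDOWS IN A SKEWED RANDOM-FEATURE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time-series generator should produce windows that resemble held-out data without copying its training windows. Once the Gaussian part of the data is supplied, how much training data does this take? We answer the question exactly in a model where a known symmetric skeleton is skewed, through a smooth log-concave link, by an unknown combination of $p$ known random statistics. The generator sees $N\approx\gamma p$ independent windows and has unlimited computation. Its error is the total variation distance from the data law to the law of one output, averaged over training sets. Under two conditions on the statistics, the least limiting error of a non-copying generator is the value of a one-dimensional Gaussian deconvolution problem. Zero error requires $\gamma>\pi/2$ for every admissible link, and this constant is best possible. For the logistic link no finite $\gamma$ suffices. For the probit link and polynomial statistics we determine the whole trade-off between error and copying. In that case, every generator with vanishing error that is trained on $o(p)$ windows returns a near-copy of one of them, up to sign and scale.

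## 1 INTRODUCTION

Construct-first flow matching (Anonymous, 2027) fits a Gaussian skeleton to short windows and asks how much is left for a network to learn. Its protocol pairs a held-out two-sample score with a memorisation gate, and most of the competing results that reach its score come from generators the gate flags. On fMRI, the flagged generators keep an advantage in skewness and kurtosis that none of the admissible transforms tested removes. That paper leaves the gap unresolved.

Such a gap could be a weakness of one method, or it could be a limit on all methods that do not copy. Experiments cannot separate these explanations. We therefore ask: *once the skeleton is supplied, what is the best score that any generator can reach while passing the gate?*

Counting parameters does not give the answer. A centred Gaussian has $n(n+1)/2$ parameters, yet $(X_1+\dots+X_l)/\sqrt l$ has exactly the right law and has correlation only $l^{-1/2}$ with each input. Novelty is thus nearly free for the skeleton. We show that even a weak skew on top of it can make novelty expensive.

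The mechanism is that **a generator can choose where a novel window lies, but it cannot reduce its uncertainty about the data density there.** In our model that uncertainty is Gaussian, with the same variance at every novel window. It adds Gaussian noise to the one statistic that distinguishes the data from the skeleton. The noise goes undetected only if the true law of this statistic already contains that much Gaussian noise.

We prove three results in the model of Sec. 3.

- **C1 (Optimal error).** We find the least limiting error over all non-copying generators (Thm. 4.2). It vanishes exactly when $N/p$ reaches a threshold that always exceeds $\pi/2$ and can be infinite (Cor. 4.3).
- **C2 (Optimal generator).** Filtering skeleton draws attains the bound. Above the threshold it is enough to flip the sign of a single draw with a suitable probability (Prop. 5.1).
- **C3 (Forced copying).** For the probit link and polynomial statistics we find the optimal error at every gate level, and how much a faithful generator must copy (Thm. 6.1). With the same statistics and an exponential link, $o(p)$ windows suffice (Prop. 6.2).

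## 2 RELATED WORK

**Sampling without learning.** Judging an output by its law averaged over training sets is standard in private sampling (Raskhodnikova et al., 2021) and sample amplification (Axelrod et al., 2022). Those works constrain privacy or the number of outputs, whereas we constrain proximity to the training set. The preprint *Copying up to coincidence* (2026) also studies the price of novelty. We did not have its full text and make no claim about how its theorems compare with ours.

**Necessity of memorisation.** Brown et al. (2021) and Attias et al. (2024) show that accurate learners may have to retain information about their inputs. That does not by itself make an output resemble an input. Closest in spirit, Risteski & Vuong (2026) construct Ising models on which an *efficient* generator must either reproduce a transformed training example or emit a configuration of negligible mass. Our obstruction is statistical. It holds for unlimited computation and is matched exactly by an upper bound.

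**Transitions in particular generators.** Biroli et al. (2024) and Maillard & Goldt (2026) locate memorisation regimes for diffusion models and linear models. Gu et al. (2025) study a nearest-neighbour diagnostic. We optimise over all generators.

**Borrowed tools.** The data laws are skew-symmetric in the sense of Azzalini & Capitanio (2003). Equation (3) is the known learning curve of a Bayesian generalised linear model, proved for independent features by Barbier et al. (2019). Our features are dependent, so we rederive it by the cavity method (Talagrand, 2011). Gaussianity of typical projections goes back to Sudakov (1978); we need it at every window a generator could select. Removing Gaussian estimation noise by deconvolution is classical (Stefanski, 1989).

## 3 PRELIMINARIES

**Data.** The skeleton $Q$ is a law on a symmetric set $\mathcal X\subset\mathbb R^n$, invariant under $x\mapsto-x$. The *dictionary* $g=(g_1,\dots,g_p)$ consists of independent, continuous, odd, centred Gaussian fields on $\mathcal X$. They share a covariance $K$ with $K(x,x)=1$. For an independent $\theta\sim\mathcal N(0,I_p)$, put

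$$f(x)=\theta\cdot g(x)/\sqrt p,\qquad P(dx)=2\sigma(f(x))\,Q(dx).\tag{1}$$

The link satisfies $\sigma(t)+\sigma(-t)=1$. Hence $P$ is a probability law that agrees with $Q$ on every even statistic, including all second moments. Given $(\theta,g)$, the training windows $X_1,\dots,X_N$ are independent draws from $P$.

Write $\varphi,\Phi$ for the standard normal density and distribution function. Scalar variables $Z,Z'$ are independent standard normals. The value of $f$ at a real window has limiting law

$$\nu(d\xi)=2\sigma(\xi)\varphi(\xi)\,d\xi .$$

**Assumptions.** Limits are taken as $p\to\infty$, with $\sigma$ fixed and $n,Q,K$ allowed to vary. Unless stated otherwise, $N/p\to\gamma\in(0,\infty)$.

- **(A1)** For each fixed $C$, the matrix $(K(U_i,U_j))$ of $\lceil Cp\rceil$ independent draws from $Q$ tends to the identity in operator norm, in probability.
- **(A2)** $\mathbb E\sup_x g_1(x)=o(\sqrt p)$.
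- **(A3)** $\sigma:\mathbb R\to(0,1)$ is strictly increasing, and $\ell=\log\sigma$ is concave with a bounded continuous second derivative.

The probit link $\Phi(st)$ and the logistic link $(1+e^{-st})^{-1}$ satisfy (A3) for every $s>0$. For the next two examples, let $\bar x=\Sigma^{-1/2}x/|\Sigma^{-1/2}x|$ be the whitened shape of a window. Both are checked in App. A.1.

*Polynomial dictionary.* Take $Q=\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$, and $K(x,y)=(\bar x\cdot\bar y)^k$ with a fixed odd $k\ge3$. For $k=3$ the $g_j$ are random third-order statistics. Assumptions (A1) and (A2) hold when $n\ll p\ll n^{k/2}$.

*Stationary dictionary.* Take $\Sigma$ circulant, $k\ge5$ odd, and $K_0(x,y)=\sum_t(\bar x\cdot\tau_t\bar y)^k$, summed over cyclic shifts $\tau_t$. Condition the Gaussian on $K_0(x,x)>1/2$, an event of probability $1-o(1)$, and normalise $K_0$ to unit diagonal. Then $P$ is cyclically stationary, and (A1) and (A2) hold when $n\log n\ll p\ll n^{k/2-1}$.

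**Error and gate.** A *generator* is any sequence of randomised maps from $(g,X_1,\dots,X_N)$ to a window $Y\in\mathcal X$. It knows $Q$, $K$ and $\sigma$. Let $\widehat P$ be the law of $Y$ given $(\theta,g)$, and define

$$\mathrm{Err}=\mathbb E\,\mathrm{TV}(\widehat P,P),\qquad c(y)=\sum_{i\le N}K(X_i,y)^2.\tag{2}$$

The best classifier that knows $(\theta,g)$ but does not see the training set has average accuracy $(1+\mathrm{Err})/2$. By (A1), the *copy score* $c$ tends to $1$ at a training window and to $0$ at a fresh real window.

A generator *passes gate $c_0$* if $c(Y)\le c_0+o_{\mathbb P}(1)$. It is *novel* if it passes gate $0$, and *faithful* if $\mathrm{Err}\to0$. Returning $X_1$ is faithful, and sampling from $Q$ is novel.

**Learning curve.** For $q\in[0,1]$, set $h_q(\omega)=\mathbb E\,\sigma(\omega+\sqrt{1-q}\,Z)$ and

$$J(q)=\mathbb E\left[\frac{h_q'^2}{h_q(1-h_q)}(\sqrt q\,Z)\right],\qquad \Gamma(q)=\frac{q}{(1-q)J(q)},\qquad \Gamma(1)=\infty.\tag{3}$$

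Let $\hat\theta$ be the posterior mean of $\theta$, and put $\hat f=\hat\theta\cdot g/\sqrt p$. Let $p\hat v$ be the trace of the posterior covariance.

**Proposition 3.1** (Posterior variance). *Under (A1)–(A3), $\Gamma$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. With $q=\Gamma^{-1}(\gamma)$ and $v=v(\gamma)=1-q$, we have $\hat v\to v$, $|\hat\theta|^2/p\to q$ and $\theta\cdot\hat\theta/p\to q$ in probability.* (Tag: proven, App. A.4.)

## 4 THE SAMPLE COST OF NOVELTY

**Lemma 4.1** (Uncertainty at novel windows). *Assume (A1)–(A3) and $N=O(p)$, and let $\delta_p\to0$. Uniformly over all $y$ with $c(y)\le\delta_p$, the posterior law of $f(y)-\hat f(y)$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,\hat v)$ in Prokhorov distance.* (Tag: proven, App. A.2.)

Uniformity matters because the generator chooses $y$ after seeing the data and the entire dictionary. Define

$$\Delta(V)=\inf_\mu \mathrm{TV}\big(\mu*\mathcal N(0,V),\,\nu\big),\qquad v_*=\max\{V\ge0:\ \nu=\mu*\mathcal N(0,V)\text{ for some }\mu\},$$

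where $\mu$ ranges over probability laws on $\mathbb R$. By tightness the maximum is attained, and $\Delta(V)=0$ exactly when $V\le v_*$.

**Theorem 4.2** (Optimal error without copying). *Under (A1)–(A3), every novel generator satisfies*

$$\liminf\mathrm{Err}\ \ge\ \Delta(v(\gamma)),$$

*and some novel generator has $\mathrm{Err}\to\Delta(v(\gamma))$. In particular, a novel and faithful generator exists if and only if $\gamma\ge\gamma_c:=\Gamma(1-v_*)$.* (Tag: proven, App. A.6.)

The answer depends only on the link and on $N/p$. The skeleton, its conditioning and the kernel do not enter.

**Corollary 4.3** (The constant $\pi/2$). *Assume (A1)–(A3).*

1. *Every link has $\gamma_c\ge\frac\pi2(2-v_*)>\frac\pi2$.*
2. *The probit link has $v_*=1/(1+s^2)$. With $j=\varphi^2/(\Phi(1-\Phi))$,*
$$\gamma_c=\frac{1+2s^2}{(1+s^2)\,\mathbb E\,j\big(s^2Z/\sqrt{1+2s^2}\big)},$$
*which tends to $\pi/2$ as $s\to0$.*
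3. *The logistic link has $\gamma_c=\infty$.*

(Tag: proven, App. A.7.)

## 5 THE OPTIMAL GENERATOR

Fix a continuous $H:\mathbb R^2\to(0,1]$ that is bounded away from zero. Take $\rho=0$, or any $\rho\in[0,1)$ if the dictionary is polynomial. Put $a=\rho^k$, with $a=0$ when $\rho=0$.

1. Hold back $\lceil\sqrt p\rceil$ training windows and compute $\hat f$ from the others.
2. For each held-back $X_i$ in turn, draw $W_i\sim Q$ and propose $Y_i=\rho X_i+\sqrt{1-\rho^2}\,W_i$.
3. Accept with probability $H(\hat f(X_i),\hat f(Y_i))$. Return the first accepted proposal, or the last one if none is accepted.

To describe the limit, let $(\xi_0,\xi)$ be standard normals with correlation $a$. Let $(\xi_0',\xi')$ be an independent copy, and put

$$(\omega_0,\omega)=q(\xi_0,\xi)+\sqrt{qv}\,(\xi_0',\xi').\tag{4}$$

Let $\nu_H$ be the law of $\xi$ after this joint law is reweighted by $\sigma(\xi_0)H(\omega_0,\omega)$.

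**Proposition 5.1** (Output law). *Under (A1)–(A3), this generator has $c(Y)\to a^2$ in probability and $\mathrm{Err}\to\mathrm{TV}(\nu_H,\nu)$. If $\gamma\ge\gamma_c$, some novel and faithful generator draws a single $W\sim Q$ and returns $W$ or $-W$, with a probability determined by $\hat f(W)$.* (Tag: proven, App. A.5.)

For the probit link and $\gamma>\gamma_c$, the sign is kept with probability $\Phi(s'\hat f(W))$, where

$$s'=\frac{s}{\sqrt{q(q-s^2v)}}>s .$$

The posterior predictive law uses the smaller slope $s/\sqrt{1+s^2v}$. The faithful generator instead sharpens its estimate, and $\gamma_c$ is the point at which the required slope becomes infinite.

## 6 HOW MUCH MUST BE COPIED

In this section the dictionary is polynomial, with $n^{1+\eta}\le p\le n^{k/2-\eta}$ for a fixed $\eta>0$. Let $r(y)=\max_i|\bar X_i\cdot\bar y|$ be the nearest-neighbour correlation. App. A.8 shows that, uniformly in $y$,

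$$r(y)^{2k}\le c(y)\le r(y)^{2k-2}+o_{\mathbb P}(1).\tag{5}$$

Thus $c\to0$ means vanishing correlation with every training window, and $c\to1$ means a near-copy up to sign and scale.

**Theorem 6.1** (Error against copying). *In this setting, take the probit link and put*

$$V(c)=(1-c)\,v+c\,\frac{v}{1+s^2v}.$$

1. *For $c_0\in[0,1)$, the least limiting error among generators that pass gate $c_0$ is $\Delta(V(c_0))$.*
2. *If $\gamma<\gamma_c$, every faithful generator has $c(Y)\ge c_*-o_{\mathbb P}(1)$, where*
$$c_*=1-\frac{1-v}{s^2(1+s^2)v^2}\in(0,1).$$
*Some faithful generator has $c(Y)\to c_*$ in probability.*
3. *If $N=o(p)$, every faithful generator has $r(Y)\to1$ in probability.*

(Tag: proven, App. A.8.)

Part 2 holds with probability tending to one. Below the threshold, a faithful generator therefore cannot be novel on even a fixed fraction of its runs.

The cost is much lower when the dictionary supplies sufficient statistics, as the covariance does for the skeleton.

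**Proposition 6.2** (Exponential link). *In the same setting, replace (1) by $P\propto e^{sf}Q$. If $(p/n)\log n\ll N\le p$, some generator returns $N$ windows whose joint law given $(\theta,g)$ is within $o_{\mathbb P}(1)$ of $P^{\otimes N}$ in total variation. Each returned window has $r\to0$ in probability.* (Tag: proven, App. A.9.)

The proof resamples given noisy sufficient statistics, following ideas of Axelrod et al. (2022) and Barber & Janson (2022).

## 7 LIMITATIONS

**Model.** The results concern independent windows, a random dictionary, a Gaussian prior and a single odd statistic. They show that a gap to copying generators can be unavoidable. They do not show that the observed fMRI gap is.

**Score.** Err measures an ideal classifier on one window, averaged over training sets. The lower bounds apply to each window of a batch, but among the upper bounds only Prop. 6.2 controls a batch jointly.

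**Rates.** The statements are asymptotic. Below the threshold $\Delta$ is positive, but it can be numerically small.

## 8 CONCLUSION

In this model, faithful generation without copying is possible exactly when the posterior variance is at most the variance of the largest Gaussian component of $\nu$. This takes more than $\pi/2$ windows per unknown parameter. With fewer windows, no choice of architecture and no number of network passes removes the error. With enough, one skeleton draw and one fitted sign flip remove it.

## A PROOFS

Random $o(1)$ terms tend to zero in probability. Constants $C$ may depend on $\sigma$, $k$ and a bound on $N/p$.

### A.1 STANDARD FACTS AND NOTATION

**The two examples.** Assumption (A1) follows from $p^2\,\mathbb EK(U_1,U_2)^2\to0$ by a Frobenius bound. The expectation is $O(n^{-k})$ for the polynomial dictionary and $O(n^{2-k})$ for the stationary one. The canonical metric of $g_1$ is at most $C|\bar x-\bar y|$ in the first case and $C\sqrt n\,|\bar x-\bar y|$ in the second. Dudley's inequality bounds the expected suprema by $C\sqrt n$ and $C\sqrt{n\log n}$, which gives (A2).

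**Labels.** Realise $X_i=\varepsilon_iU_i$. Here the $U_i\sim Q$ are independent of each other and of $(\theta,g)$, and the label $\varepsilon_i=\pm1$ has conditional probability $\sigma(\varepsilon_if(U_i))$. The posterior is the same given $(g,U,\varepsilon)$ as given $(g,X)$, with density proportional to

$$e^{-|\theta|^2/2}\prod_i\sigma\big(\varepsilon_i\,\theta\cdot g(U_i)/\sqrt p\big).$$

Conditioning further on a generator's output leaves it unchanged. We write $\langle\cdot\rangle$ for posterior averages.

**Regular laws.** Call a law *regular* if its density is $e^{-|\theta|^2/2}$ times a log-concave function. The posterior is regular, and so are its exponential tilts. A regular law $m$ has three properties (Bakry et al., 2014):

- its covariance is at most $I$;
- its 1-Lipschitz functions are sub-Gaussian with variance proxy 1;
- $W_2^2(m',m)\le2\,\mathrm{KL}(m'\|m)$ for every law $m'$.

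Suppose $M$ windows are added to a fixed set. The new posterior $m'$ satisfies $dm'/dm\le1/z$, where $z$ is the predictive probability of the observed string of $M$ labels. There are $2^M$ strings, so $\mathbb P(z\le2^{-M}e^{-u})\le e^{-u}$. Therefore

$$W_2^2(m',m)\le2(M\log2+u)\quad\text{with probability at least }1-e^{-u}.\tag{6}$$

This distance bounds the changes in both $\hat\theta$ and $\sqrt{p\hat v}$.

Put $\hat q=|\hat\theta|^2/p$. Since $|\theta|^2/p\to1$ in $L^1$ and the posterior covariance is at most $I$,

$$\hat v=1-\hat q+o(1),\qquad\theta\cdot\hat\theta/p=\hat q+o(1).\tag{7}$$

**Features.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and write $K_x=K(x,\cdot)$. Extend $e(K_x)=g(x)/\sqrt p$ linearly to a Gaussian process on $\mathcal H$. Then $e(b)\sim\mathcal N(0,|b|^2I_p/p)$, and the restrictions of $e$ to orthogonal subspaces are independent.

Let $\Pi$ project onto the orthogonal complement of the span of the $K_{U_i}$. On that span, $e$ is a normalised $p\times N$ Gaussian matrix, so its norm is at most $C$ with probability $1-o(1)$. By (A1), uniformly in $y$,

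$$K_y=\sum_i\beta_iK_{U_i}+\Pi K_y,\qquad\sum_i\big(\beta_i-K(U_i,y)\big)^2=o(1),\qquad|\Pi K_y|^2=1-c(y)+o(1).\tag{8}$$

### A.2 LEMMA 4.1 (UNCERTAINTY AT NOVEL WINDOWS)

**Lemma A.1.** *Fix a regular law $m$ with covariance trace $p\hat v$, and let $\Lambda$ be the log-Laplace transform of its centred version. Fix a set $\mathcal B\subset\mathcal H$ containing $0$, with radius at most $T$ and Gaussian width $w$. Suppose $T\ge1$, $T^4=o(p)$ and $wT^3=o(\sqrt p)$. Then for each $\delta>0$ there is $\kappa_\delta>0$ such that, for large $p$,*

$$\mathbb P\Big(\sup_{b\in\mathcal B}\big|\Lambda(e(b))-\hat v|b|^2/2\big|>\delta\Big)\le\exp(-\kappa_\delta\,p/T^4).$$

*Proof.* Take $m$ centred and $\delta\le1$. Its tilts are regular, so $0\preceq\nabla^2\Lambda\preceq I$. Hence

$$|\nabla\Lambda(x)|\le|x|.\tag{9}$$

First fix $b$ and put $t=|b|$. Let $F(G)=\Lambda(tG/\sqrt p)$ for $G\sim\mathcal N(0,I_p)$, so that $|\nabla F|\le T^2|G|/p$. The Maurey–Pisier inequality (Pisier, 1986) gives, for $|\lambda|\le p/(3T^2)$,

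$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le\mathbb Ee^{\pi^2\lambda^2|\nabla F|^2/8}\le e^{4\lambda^2T^4/p}.$$

It follows that $\mathbb P(|F-\mathbb EF|>\delta)\le2e^{-p\delta^2/(16T^4)}$. Taking $\lambda=1$ and using Jensen's inequality also gives $\mathbb EF=\log\mathbb Ee^F+o(1)$. Integrating over $G$ first,

$$\mathbb Ee^F=\int e^{t^2|\theta|^2/(2p)}\,dm=\exp\big(\hat vt^2/2+O(T^2/\sqrt p)\big).$$

The last step holds because $|\theta|$ is sub-Gaussian about a mean whose square is $p\hat v-O(1)$, and $\hat v\le1$.

Now take a $(\delta/T)$-net of $\mathcal B$. By Sudakov's minoration its log-size is $O(w^2T^2/\delta^2)=o(p/T^4)$, so a union bound covers the net. Chevet's inequality and Gaussian concentration (Vershynin, 2018) show that, with probability at least $1-2e^{-p/2}$,

$$\sup_{\mathcal B}|e(b)|\le CT,\qquad\sup_{|b-b'|\le\delta/T}|e(b)-e(b')|\le C\delta/T.$$

By (9), passing from the net to $\mathcal B$ costs $O(\delta)$. Rescale $\delta$. ∎

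To prove Lemma 4.1, condition on $(U,g(U),\varepsilon)$. This fixes the posterior and does not change the law of $e$ on $\Pi\mathcal H$. For fixed $T$, apply Lemma A.1 to

$$\mathcal B=\{\lambda\Pi K_y:\ |\lambda|\le T,\ y\in\mathcal X\}.$$

Projection does not increase width, so (A2) supplies the hypothesis.

If $c(y)\le\delta_p$, then (8) gives $|\Pi K_y|=1+o(1)$ and $|e(K_y)-e(\Pi K_y)|=o(1)$. By (9), $\Lambda(\lambda e(K_y))=\hat v\lambda^2/2+o(1)$, uniformly over these $y$ and over $|\lambda|\le T$. Convergence of Laplace transforms implies weak convergence, which proves the lemma. ∎

### A.3 FRESH WINDOWS

**Lemma A.2.** *Let $\hat\theta,\hat\theta'$ be posterior means computed from two disjoint sets of $O(p)$ windows. Let $W_1,\dots,W_l$, with $l$ fixed, have marginal law $Q$ and be jointly independent of $(\theta,g,U,\varepsilon)$, where $U$ includes both sets.*

1. *Given $(\theta,U,g(U),\varepsilon,W)$, the array $u\cdot e(K_{W_i})$, for $u\in\{\theta,\hat\theta,\hat\theta'\}$, is asymptotically a centred Gaussian array with covariances $(u\cdot u'/p)K(W_i,W_{i'})$.*
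2. *The components of $\hat\theta$ and $\hat\theta'$ orthogonal to $\theta$ have inner product $o(p)$.*

*Proof.* (1) Define $\Pi$ using both sets, and split $e(K_{W_i})=e(\Pi K_{W_i})+d_i$. By (A1), $c(W_i)\to0$, so $|d_i|\to0$. The first terms are exactly Gaussian under the conditioning, and they give the stated covariances up to $o(1)$.

Given $(g,U,W)$, the variable $\theta\cdot d_i$ is $\mathcal N(0,|d_i|^2)$. The variables $\hat\theta\cdot d_i$ and $\hat\theta'\cdot d_i$ are conditional expectations of it. All three therefore tend to zero.

(2) Condition on $\theta$, $f$, $U$ and the labels. The component $g^\perp$ of $g$ orthogonal to $\theta$ still consists of $p-1$ independent fields. Let $F,F'$ be the unit vectors along the two components in question, or zero if a component vanishes.

Each is a function of $g^\perp$ on its own set of windows, and is equivariant under the orthogonal group of $\theta^\perp$. Hence $\mathbb EFF^\top\preceq I/(p-1)$.

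The maximal correlation between jointly Gaussian families equals their largest canonical correlation (Janson, 1997, Ch. 10). Here that is $o(1)$ by (A1). Applying this to each entry of $FF^\top$ and $F'F'^\top$, and then using Cauchy–Schwarz, gives

$$\mathbb E(F\cdot F')^2\le1/(p-1)+o(1).\qquad∎$$

### A.4 PROPOSITION 3.1 (POSTERIOR VARIANCE)

Since $h_q-1/2$ is odd, $J(q)=2\mathbb E[h_q'^2/h_q]$. By Cauchy–Schwarz, $h_q'^2/h_q\le C(1+\omega^2)$. So $J$ is finite, continuous and positive on $[0,1]$.

**The fixed-point equation.** Integration by parts under the posterior gives

$$\hat\theta=\sum_ie(K_{X_i})\,\langle\ell'(f(X_i))\rangle .$$

Take the inner product with $\theta/p$ and multiply by a bounded Lipschitz function $\chi(\hat q)$. Exchangeability yields

$$\mathbb E[\chi(\hat q)\hat q]=\frac Np\,\mathbb E\big[\chi(\hat q)\,f(X_N)\,\langle\ell'(f(X_N))\rangle\big].\tag{10}$$

The integrands are uniformly integrable, because $|f(X_N)|=|f(U_N)|$ has bounded moments and $\ell'$ grows at most linearly.

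Remove window $N$. By (6), this changes $\hat q$ by $o(1)$. Let $\omega$ be the mean of $f(U_N)$ under the reduced posterior $\langle\cdot\rangle_-$, and write $h=h_{\min(\hat q,1)}$. Lemma 4.1 applies at $U_N$ by (A1). Together with (7), it gives

$$\langle\ell'(f(X_N))\rangle=\frac{\langle\sigma'(\varepsilon_Nf(U_N))\rangle_-}{\langle\sigma(\varepsilon_Nf(U_N))\rangle_-}=\frac{h'(\varepsilon_N\omega)}{h(\varepsilon_N\omega)}+o(1).$$

Pass to a subsequence on which $\hat q$ converges in law, and condition on its limiting value $q$. By Lemma A.2 and (7), the pair $(\omega,f(U_N))$ converges to $(\omega,\xi)$, where $\omega\sim\mathcal N(0,q)$ and $\xi\mid\omega\sim\mathcal N(\omega,1-q)$. Summing over the label, the limiting conditional mean of $f(X_N)\langle\ell'(f(X_N))\rangle$ is

$$2\mathbb E\Big[\xi\sigma(\xi)\frac{h'}{h}(\omega)\Big]=2\mathbb E[\omega h'(\omega)]+2(1-q)\,\mathbb E\frac{h'^2}{h}(\omega)=(1-q)J(q),$$

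because $h'$ is even. Since $\chi$ is arbitrary, (10) shows that the limit of $\hat q$ almost surely solves $q=\gamma(1-q)J(q)$. That is, $\Gamma(q)=\gamma$.

**Uniqueness.** Use nested training sets, and take a joint subsequential limit $q(\gamma)$ over rational $\gamma\ge0$. By (6) with $u=\sqrt p$,

$$\big|\sqrt{q(\gamma)}-\sqrt{q(\gamma')}\big|\le2\sqrt{|\gamma-\gamma'|}.$$

So the limit extends to a continuous path with $q(0)=0$ and $\Gamma(q(\gamma))=\gamma$ for all $\gamma$. This path is injective. It tends to $1$, because $\Gamma$ is bounded on compact subsets of $[0,1)$. It is therefore an increasing bijection whose inverse is $\Gamma$.

In particular, the limit is deterministic and does not depend on the subsequence. Equation (6) extends the convergence to every sequence with $N/p\to\gamma$, and (7) gives the other two limits. ∎

### A.5 PROPOSITION 5.1 (OUTPUT LAW)

The number of proposals is bounded in probability. The anchor $X_i$ contributes $a^2+o(1)$ to $c(Y_i)$. Given $(\theta,g)$, the proposal $Y_i$ has law at most $2Q$ and is independent of the other windows. By (A1), those windows contribute $o(1)$. Hence $c(Y)\to a^2$.

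Let $Q(dx\mid y)$ be the conditional law of the anchor given the proposal when the anchor is drawn from $Q$. Given $(\theta,g,\hat\theta)$, the output law is within $o(1)$ in total variation of the law with $Q$-density $A/\int A\,dQ$, where

$$A(y)=\int2\sigma(f(x))\,H(\hat f(x),\hat f(y))\,Q(dx\mid y).$$

In the notation of (4), put $B(\xi)=\mathbb E[2\sigma(\xi_0)H(\omega_0,\omega)\mid\xi]$. Lemma A.2, applied to two independent pairs $(x,y)$, shows that $\int A\,dQ\to\mathbb EB$ in $L^2$. We claim also that

$$\mathbb E\int\big(\mathbb E[A(y)\mid\theta,g]-B(f(y))\big)^2\,Q(dy)\to0.\tag{11}$$

Expand the square using two training sets that are independent given $(\theta,g)$, and two anchors $x,x'$ that are independent given $y$. Then $K(x,y)$ and $K(x',y)$ tend to $a$, while $K(x,x')\to a^2$. Prop. 3.1 and Lemma A.2(2) give $\hat\theta\cdot\hat\theta'/p\to q^2$.

By Lemma A.2(1), the variable $f(y)$ and the two triples

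$$(f(x),\hat f(x),\hat f(y)),\qquad(f(x'),\hat f'(x'),\hat f'(y))$$

have a joint Gaussian limit. The covariances just listed make the triples conditionally independent given $f(y)=\xi$, each distributed as $(\xi_0,\omega_0,\omega)$ given $\xi$. The integrands are bounded and continuous, so (11) follows.

The averaged output density is thus $B(f(y))/\mathbb EB$, up to an error that vanishes in expected $L^1(Q)$ norm. Consequently

$$\mathrm{Err}\to\tfrac12\,\mathbb E\big|B(\xi)/\mathbb EB-2\sigma(\xi)\big|=\mathrm{TV}(\nu_H,\nu).$$

**The sign flip.** If $\gamma\ge\gamma_c$, then $\nu=\mu*\mathcal N(0,v)$ for some $\mu$. The symmetrisation of $\nu$ is $\mathcal N(0,1)$. By Fourier transforms, the symmetrisation of $\mu$ is $\mathcal N(0,q)$. So $\mu$ has density $2\tilde\sigma$ with respect to $\mathcal N(0,q)$, where $0\le\tilde\sigma\le1$ and $\tilde\sigma(t)+\tilde\sigma(-t)=1$. Gaussian conditioning gives

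$$\sigma(\xi)=\mathbb E\,\tilde\sigma\big(q\xi+\sqrt{qv}\,Z\big).\tag{12}$$

Keeping the sign of $W$ with probability $\tilde\sigma(\hat f(W))$ produces the $Q$-density $2\tilde\sigma(\hat f(y))$. The proof of (11) used only that $H$ is bounded and continuous. So if $\tilde\sigma$ is continuous, (11) and (12) give $\mathrm{Err}\to0$.

In general, approximate $\tilde\sigma$ in $L^1(\mathcal N(0,q))$ by continuous functions with the same bounds and symmetry, and refine the approximation slowly with $p$. Novelty holds because $c(\pm W)\to0$. ∎

### A.6 THEOREM 4.2 (OPTIMAL ERROR WITHOUT COPYING)

**Lower bound.** A novel generator has $c(Y)\le\delta_p$ with probability $1-o(1)$, for some $\delta_p\to0$. By Lemma 4.1 and Prop. 3.1, $f(Y)-\hat f(Y)$ is asymptotically $\mathcal N(0,v)$ and independent of $\hat f(Y)$.

Take a subsequence that attains $\liminf\mathrm{Err}$ and on which the law of $\hat f(Y)$ converges vaguely to a sub-probability $\mu$. For every continuous, compactly supported $\chi:\mathbb R\to[0,1]$, the test function $\chi\circ f$ gives

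$$\liminf\mathrm{Err}\ \ge\int\chi\,d\big(\nu-\mu*\mathcal N(0,v)\big).$$

The supremum over $\chi$ is the mass of the positive part of this signed measure. Completing $\mu$ to a probability law can only lower that mass, and it then equals the total variation distance. The supremum is therefore at least $\Delta(v)$.

**Upper bound.** Use Prop. 5.1 with $\rho=0$ and with $H$ depending only on $\omega$. Then $\nu_H=\mu_H*\mathcal N(0,v)$, where $\mu_H\propto H\cdot\mathcal N(0,q)$. Since $q>0$, these laws $\mu_H$ are weakly dense among probability laws. Gaussian convolution turns weak convergence into convergence in total variation. Choose a sequence of filters $H$ that approaches the infimum, and advance through it slowly with $p$.

Finally, $\Delta(v(\gamma))=0$ if and only if $v(\gamma)\le v_*$, which is the condition $\gamma\ge\gamma_c$. ∎

### A.7 COROLLARY 4.3 (THE CONSTANT $\pi/2$)

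(1) Suppose $\gamma>0$ and $\gamma\ge\gamma_c$. By (12),

$$h_q(\omega)=\mathbb E\,\tilde\sigma(q\omega+\tau Z),\qquad\tau^2=qv(1+q).$$

Hence $h_q'(\omega)=(q/\tau)\,\mathbb E[Z\tilde\sigma(q\omega+\tau Z)]$. Among $[0,1]$-valued functions of $Z$ with a given mean, the indicator of a half-line maximises the covariance with $Z$. So

$$|h_q'|\le(q/\tau)\,\varphi(\Phi^{-1}(h_q)).$$

Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$. This rearranges to $j(x)\le2/\pi$. Therefore

$$J(q)\le\frac2\pi\,\frac{q}{v(1+q)},\qquad\gamma=\frac{q}{vJ(q)}\ge\frac\pi2(1+q).$$

In particular $\gamma_c>0$, so $v_*<1$. If $\gamma_c$ is finite, take $\gamma=\gamma_c$ to obtain the stated bound.

(2) For the probit link, $\nu$ is the law of $(s|Z|+Z')/\sqrt{1+s^2}$. It thus has a Gaussian component of variance $1/(1+s^2)$, and

$$\nu((-\infty,-t])\le\Phi\big(-t\sqrt{1+s^2}\big).\tag{13}$$

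A Gaussian mixture that gives positive weight to variances above $1/(1+s^2)$ violates (13) for large $t$. So $v_*=1/(1+s^2)$.

Also $h_q(\omega)=\Phi(b\omega)$ with $b^2=s^2/(1+s^2v)$, which gives $J(q)=b^2\,\mathbb Ej(b\sqrt qZ)$. Substituting $v=v_*$ proves the formula. The limit follows from $j(0)=2/\pi$.

(3) If $v_*>0$, then (12) extends $\sigma$ to an entire function. The logistic function has poles, so $v_*=0$. ∎

### A.8 THEOREM 6.1 (ERROR AGAINST COPYING)

**Step 1: few windows are close to any $y$.** Write $a_i=\bar U_i\cdot\bar y$. The $\bar U_i$ are uniform on the sphere, so $\mathbb Ee^{na_i^2/4}\le\sqrt2$. Take a union bound over subsets $S$ and over a $\frac12$-net of the sphere. With probability $1-o(1)$,

$$n\sum_{i\in S}a_i^2\le C(n+|S|\log n)\ \text{ for all }S,y,\qquad\max_{i\ne i'}|\bar U_i\cdot\bar U_{i'}|\le\frac{\log n}{\sqrt n}.\tag{14}$$

For $S=\{i:|a_i|>\log n/\sqrt n\}$, the first bound forces $|S|\log n=o(n)$, and hence $\sum_Sa_i^2\le C$. The remaining indices contribute at most $N(\log n/\sqrt n)^{2k}=o(1)$ to $c(y)$.

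Fix $\delta>0$ and put $S(y)=\{i:|a_i|>\delta\}$. It follows that

$$|S(y)|\le l:=C/\delta^2,\qquad\sum_{i\notin S(y)}a_i^{2k}\le C\delta^4+o(1).\tag{15}$$

The vectors indexed by $S(y)$ are asymptotically orthonormal, so $\sum_{S(y)}a_i^2\le1+o(1)$. Letting $\delta\to0$ proves (5).

**Step 2: remove those windows.** Realise the probit labels as $\varepsilon_i=\operatorname{sign}t_i$, where $t_i=f(U_i)+Z_i/s$. Fix a set $S$ with $|S|\le l$. Let $m_S$, $\hat v_S$ and $\Pi_S$ be the posterior, its normalised variance and the projection defined without the windows in $S$. Let $\omega_i$ be the mean of $f(U_i)$ under $m_S$.

We need three facts, simultaneously for all of the polynomially many sets $S$.

- By (6) with $u=\log^2p$, we have $\hat v_S=v+o(1)$.
- By sub-Gaussianity under $m_S$, we have $|t_i-\omega_i|\le\log p$ for $i\in S$.
- Lemma A.1 applies to $m_S$ and the vectors $\sum_{i\in S}\lambda_i\Pi_SK_{U_i}+\lambda_0\Pi K_y$, where $|\lambda|\le\log^2p$ and $y\in\mathcal X$. These vectors lie in $\Pi_S\mathcal H$. Their radius is $O(\log^2p)$ and their width is $O(\sqrt n\log^2p)$, so $p\ge n^{1+\eta}$ supplies the hypothesis.

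Apart from events common to all $S$, each fact fails with probability smaller than any power of $p$. A union bound therefore applies.

By (14) and (A1), $|K_{U_i}-\Pi_SK_{U_i}|^2\le1/n$ for $i\in S$. By (9), we may then replace $\Pi_SK_{U_i}$ by $K_{U_i}$. Let $x=(f(U_i)-\omega_i)_{i\in S}$, and let $x_0$ be $\theta\cdot e(\Pi K_y)$ minus its mean under $m_S$. Uniformly in $S$, $y$ and $|\lambda|\le\log^2p$,

$$\log\int e^{\lambda_S\cdot x+\lambda_0x_0}\,dm_S=\frac{\hat v_S}{2}\Big(|\lambda_S|^2+\lambda_0^2|\Pi K_y|^2\Big)+o(1).\tag{16}$$

**Step 3: reveal their latent values.** Condition on $(g,U,\varepsilon,Y)$, set $S=S(Y)$, and condition also on $t_S$. The law of $\theta$ is now $m_S$ reweighted by $e^{-s^2|x-d|^2/2}$, where $d=t_S-\omega_S$. With $\lambda=s^2d/(1+s^2\hat v_S)$,

$$e^{-s^2|x-d|^2/2}\ \propto\ e^{\lambda\cdot x}\,e^{-s^2|x-\hat v_S\lambda|^2/2}.$$

Since $|\lambda|=O(\log p)$, equation (16) covers the first factor. After that tilt, the coordinates of $x-\hat v_S\lambda$ and the variable $x_0$ are asymptotically independent centred Gaussians. Their variances are $v$ and $v(1-c(Y))$ respectively.

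The second factor is a fixed positive, bounded and continuous function of $x-\hat v_S\lambda$. It lowers the variance of each of those coordinates to

$$v_1=\frac{v}{1+s^2v}.$$

Now expand $f(Y)$ using (8). By (15), $\sum_S\beta_i^2=c(Y)+O(\delta^4)+o(1)$. The sum of the terms outside $S$ has conditional variance $O(\delta^4)+o(1)$, because the conditional law is regular. Let $\delta\to0$ slowly. The conditional law of $f(Y)$ is then within $o(1)$, in Prokhorov distance, of $\mathcal N(b,V(c(Y)))$ for some random $b$.

**Step 4: lower bounds.** Along a subsequence, $(b,c(Y))$ converges in law to a variable $(b,c)$ in $[-\infty,\infty]\times[0,1]$. The law of $f(Y)$ converges vaguely to the corresponding mixture of the laws $\mathcal N(b,V(c))$, taken over finite $b$.

The function $V$ is decreasing. If the generator passes gate $c_0$, the mixture is therefore $\mu*\mathcal N(0,V(c_0))$ for a sub-probability $\mu$. The argument of App. A.6 gives $\liminf\mathrm{Err}\ge\Delta(V(c_0))$.

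If the generator is faithful, the mixture equals $\nu$. Then $b$ is almost surely finite, and (13) forces $V(c)\le v_*$ almost surely. This is equivalent to

$$c\ge\frac{v-v_*}{v-v_1}=c_*.$$

**Step 5: attainment.** Use Prop. 5.1 with $a^2=c_0$. In (4), condition on $(\omega_0,\omega)$. The weight $\sigma(\xi_0)$ amounts to conditioning the Gaussian variable $d=\xi_0-\omega_0+Z/s$ on $d>-\omega_0$. Regression on $d$ gives

$$\xi=\omega+as^2v_1d+\sqrt{V(c_0)}\,Z'.$$

As $\omega_0\to-\infty$, the overshoot $d+\omega_0$ tends to zero in probability. So if $(\omega_0,\omega)=(-R,\ b-as^2v_1R)$ with $b\sim\mu$, the law of $\xi$ tends to $\mu*\mathcal N(0,V(c_0))$ in total variation as $R\to\infty$.

Since $q>0$ and $a<1$, the pair $(\omega_0,\omega)$ has a positive continuous density. A choice of $H$ can therefore approximate any law for it weakly. The conditional law of $\xi$ is continuous in $(\omega_0,\omega)$ in total variation. The diagonal argument of App. A.6 now attains $\Delta(V(c_0))$. This proves part 1, and the choice $c_0=c_*$ completes part 2.

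**Step 6: $N=o(p)$.** For a small fixed $\gamma$, pad the training set to size $\lfloor\gamma p\rfloor$ with windows that the generator ignores. Their expected contribution to $c(Y)$ is $O(pn^{-k})=o(1)$. Part 2 therefore applies for every small $\gamma>0$. As $\gamma\to0$, we have $v\to1$ and $c_*\to1$. Equation (5) then gives $r(Y)\to1$. ∎

### A.9 PROPOSITION 6.2 (EXPONENTIAL LINK)

Put $\vartheta=s\theta/\sqrt p$. With probability $1-o(1)$,

$$|\vartheta|\le2s,\qquad\sup_x|g(x)|^2\le Cp,\qquad\int(dP/dQ)^2\,dQ\le n.$$

The second bound follows from Chevet's inequality and Gaussian concentration. The third follows from Markov's inequality, because $\int e^{sf}dQ\ge1$ by oddness. Condition on such a pair $(\theta,g)$.

Let $T(X)=\sum_ig(X_i)$ and $\Xi=T(X)+G/n$, with $G\sim\mathcal N(0,I_p)$. The generator draws $Y=(Y_1,\dots,Y_N)$ from $Q^{\otimes N}$ reweighted by $e^{-n^2|T(Y)-\Xi|^2/2}$. This does not use $\theta$.

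For the analysis, replace $\Xi$ by $\Xi'=\Xi+\vartheta/n^2$. By Pinsker's inequality, this changes the joint law of $(X,Y)$ by at most $s/n$ in total variation. The density of $(X,\Xi')$ with respect to $Q^{\otimes N}$ times Lebesgue measure is proportional to

$$\exp\big(\vartheta\cdot\Xi'-n^2|T(X)-\Xi'|^2/2\big).$$

So the modified generator draws a conditionally independent copy of $X$ given $\Xi'$. Its output has law exactly $P^{\otimes N}$, and the pair $(X,Y)$ is exchangeable.

Independence of the $X_i$ and the Gaussian channel capacity bound give

$$I(X_1;Y)\le\frac{I(X;\Xi')}{N}\le\frac{p}{2N}\log(1+CNn^2)=o(n).$$

Fix $\delta>0$, and let $E$ be the event $\max_i|\bar X_1\cdot\bar Y_i|>\delta$. If $X_1$ and $Y$ were independent, Cauchy–Schwarz would bound its probability by $\epsilon=N(2ne^{-n\delta^2/2})^{1/2}$. By data processing,

$$\mathbb P(E)\le\frac{I(X_1;Y)+\log2}{\log(1/\epsilon)}\to0.$$

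Exchanging $X$ and $Y$ gives $r(Y_1)\to0$. By symmetry the same holds for each returned window. ∎
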